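\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}

\title{Optimal weight functions for random integration tests of high-dimensional mean vectors with unequal covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\ \ A random integration test of a general linear hypothesis on several mean vectors depends on a weight function. This paper studies how to choose the weight, and when the resulting test is rate optimal among all tests, for alternatives separated from the null in an arbitrary norm. When the covariance matrices are known, the best weight solves a convex problem. Its separation radius, valid under finite variances alone, exceeds the normal minimax radius by at most a universal multiple of the cotype 2 constant of the norm. This yields the minimax rate under arbitrary covariance matrices for the $\ell_r$ norms with $1\le r\le2$ and for the nuclear norm. For Euclidean sums of sufficiently many copies of any block norm, the cotype factor is sharp. For such sums, with group sizes above an absolute constant, the least price that any test pays for unknown covariance matrices has the order of the Banach--Mazur distance from the block norm to a Euclidean norm, and a fixed weight attains it. For the $\ell_r$ norm with $1\le r<2$ and a fixed number of contrasts, this price stays bounded as the smallest sample size $n_0$ grows if and only if the dimension satisfies $p=O(n_0^2)$. Beyond this threshold, provided $\log p\le cn_0$, the price is $(p/n_0^2)^{(2-r)/8+o(1)}$. It is attained, under a kurtosis bound, by a product weight learned from the data.

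\section{Introduction}\label{sec1}

In imaging and genomics, groups of subjects are often compared on far more variables than there are subjects. The variables are dependent, and the dependence changes from group to group. To describe this situation, let $Y_{\alpha1},\ldots,Y_{\alpha n_\alpha}$, $\alpha=1,\ldots,K$, be $K$ independent random samples of $p$-dimensional vectors. The $\alpha$th population has mean $\mu_\alpha$ and covariance matrix $\Sigma_\alpha$, possibly singular, and $n_0=\min_\alpha n_\alpha\ge2$. Let $G=(g_1,\ldots,g_K)$ be a known $q\times K$ matrix of rank $q$ with no zero column. The general linear hypothesis testing (GLHT) problem is
\begin{equation}\label{eq:H}
H_0:\theta=0\quad\text{vs.}\quad H_1:\theta\ne0,\qquad
\theta=\sum_{\alpha=1}^Kg_\alpha\otimes\mu_\alpha\in\R^d,\quad d=qp.
\end{equation}
Taking $G=(1,-1)$ gives the two-sample Behrens--Fisher problem, and taking $G=(I_{K-1},-1_{K-1})$ gives one-way MANOVA.

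For $K=2$, \citet{BS} and \citet{CQ} used unbiased estimators of the squared Euclidean length of $\theta$, and \citet{SKK} first standardized the coordinates. \citet{Jiang} introduced random integration, in which squared projections of $\theta$ are averaged against a weight function. For general $K$, Euclidean tests of \eqref{eq:H} were given by \citet{ZGZ} and \citet{ZZG}. \citet{CQP} extended random integration to \eqref{eq:H}. They proved asymptotic normality for product weights and left other choices of weight for future study. \citet{Wang} has since compared fixed and learned weights in two-sample normal models.

A weight can be judged only after the alternatives of interest are specified. The minimax approach fixes a norm and asks for the smallest $\rho$ such that every alternative with $\|\theta\|\ge\rho$ can be detected. Weighted quadratic tests have a long history in this theory; see \citet{Ermakov} and \citet{IS}. For the Euclidean norm, the rate is known under unequal variances \citep{LLM} and under arbitrary unknown covariance \citep{BF}. Euclidean separation under orthosymmetric constraints is treated by \citet{Neykov} and \citet{JP}. For $\ell_r$ norms, \citet{CMS} obtained the rate when the covariance matrix is known and diagonal, and \citet{VV} solved a related multinomial problem. \citet{APV} studied general sets of shifts in standard normal noise. To the best of our knowledge, the rate under an arbitrary covariance matrix has not been determined even for the $\ell_1$ norm, nor has the cost of not knowing that matrix.

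This article obtains three groups of results. Upper bounds are proved without normality and lower bounds for normal populations.

First, for known covariance matrices we find the best radius of a random integration test, up to absolute constants, for every norm. It is minimax optimal up to the cotype 2 constant of the norm (Theorem \ref{th1}). For Euclidean sums of sufficiently many copies of any given norm, this constant is the exact order of the worst-case loss (Theorem \ref{th2}).

Second, for the same sums and $n_0$ above an absolute constant, we find the order of the price of unknown covariance matrices. It is the Banach--Mazur distance to a Euclidean norm. No test of any form has a smaller worst-case price, up to a constant, than random integration with one fixed weight (Theorem \ref{th3}).

Third, for a class of norms containing $\ell_r$, $1\le r\le2$, product weights are rate optimal under arbitrary dependence, and we show how to learn them under a kurtosis bound (Theorem \ref{th4}). For fixed $r<2$ and $q$, the known-covariance rate is attainable if and only if $p=O(n_0^2)$. When $\log p\le cn_0$, our procedure has the best possible exponent beyond this threshold (Theorem \ref{th5}).

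Section \ref{sec2} describes the tests and states the results. Section \ref{sec3} works out examples, and Section \ref{sec4} contains concluding remarks. The proofs are collected in the Appendix.

\section{Test procedure and main results}\label{sec2}

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. The letters $c,C$ denote positive absolute constants, whose values may change between appearances. A subscript indicates dependence on a parameter.

\subsection{Test procedure}

Let $\overline Y_\alpha$ and $\widehat\Sigma_\alpha$ be the sample means and unbiased sample covariance matrices, and put
\[
\widehat\theta=\sum_\alpha g_\alpha\otimes\overline Y_\alpha,\qquad
\Omega=\sum_\alpha\frac{g_\alpha g_\alpha^T\otimes\Sigma_\alpha}{n_\alpha},\qquad
\widehat\Omega=\sum_\alpha\frac{g_\alpha g_\alpha^T\otimes\widehat\Sigma_\alpha}{n_\alpha}.
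\]
Thus $\Omega$ is the covariance matrix of $\widehat\theta$. A weight function $\omega$ on $\R^d$ defines
\[
{\rm RI}_\omega=\int(\delta^T\theta)^2\omega(\delta)\,d\delta=\theta^TW\theta,
\qquad W=\int\delta\delta^T\omega(\delta)\,d\delta .
\]
Every positive definite $W$ arises in this way, and the diagonal ones arise from centered product densities. The associated U-statistic is
\begin{equation}\label{eq:T}
T_n(W)=\widehat\theta^TW\widehat\theta-\tr(W\widehat\Omega).
\end{equation}
The statistic of \citet{CQP} has $W=I_q\otimes(B+aa^T)$ with $B$ diagonal. Write
\[
F(W)=\{\tr(W\Omega W\Omega)\}^{1/2},
\]
which is increasing in $W\succeq0$ and in $\Omega\succeq0$. As verified in the proof of Theorem \ref{th1},
\begin{equation}\label{eq:var}
\E T_n(W)=\theta^TW\theta,\qquad
\Var T_n(W)\le4F(W)^2+4F(W)\,\theta^TW\theta .
\end{equation}
A \emph{random integration test} rejects when $T_n(W)$ exceeds a critical value. We allow both $W\succeq0$ and the critical value to be arbitrary functions of the true and the sample covariance matrices.

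Now fix a norm $\|\cdot\|$ on $\R^d$, and consider normal populations with given $\Sigma_1,\ldots,\Sigma_K$. The \emph{radius} of a level $0.05$ test is the infimum of all $\rho>0$ such that its power is at least $0.95$ whenever $\|\theta\|\ge\rho$. Let $\rho^*$ be the infimum of the radius over all tests, and let $\rho_{\rm RI}$ be the infimum over random integration tests. In both cases the test may use the $\Sigma_\alpha$.

Call a symmetric matrix $W$ \emph{dominating} if $x^TWx\ge\|x\|^2$ for all $x$. In view of \eqref{eq:var}, we choose the weight through the convex problem
\begin{equation}\label{eq:Q}
Q^2=Q(\Omega)^2=\inf\{F(W):W\text{ is dominating}\}.
\end{equation}

\subsection{Main results}

We begin with the dual of \eqref{eq:Q}. For $\Xi\succeq0$, let
\[
h(\Xi)=\max\Big\{\sum_i\|x_i\|^2:\ \sum_ix_ix_i^T=\Xi\Big\},
\]
where the maximum is over finite families of vectors.

\begin{lemma}\label{lem1}
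Let $\Omega=\Gamma\Gamma^T$, where $\Gamma$ has $M$ columns. Then
\begin{equation}\label{eq:dual}
Q^2=\max_{\Pi\succeq0,\ \|\Pi\|_F\le1}h(\Gamma\Pi\Gamma^T)
=\max\Big\{\sum_i\|\Gamma\eta_i\|^2:\ \Big\|\sum_i\eta_i\eta_i^T\Big\|_F\le1\Big\}.
\end{equation}
In particular,
\begin{equation}\label{eq:sub}
Q(\Omega_1+\Omega_2)\le Q(\Omega_1)+Q(\Omega_2),\qquad
Q(\Gamma\Gamma^T)\le M^{1/4}\max_{|a|=1}\|\Gamma a\|.
\end{equation}
\end{lemma}

The (Gaussian) \emph{cotype 2 constant} $C_2(X)$ of a normed space $X$ is the least number such that
\begin{equation}\label{eq:cotype}
\sum_i\|x_i\|^2\le C_2(X)^2\,\E\Big\|\sum_iZ_ix_i\Big\|^2
\end{equation}
for all finite families in $X$, where the $Z_i$ are independent $\cN(0,1)$ variables.

\begin{theorem}\label{th1}
The following hold for every norm on $\R^d$, all $G$ and $n_\alpha$, and all covariance matrices.
\begin{enumerate}
\item[(a)] Let $W$ be dominating. For all populations with these covariance matrices, the test that rejects when $T_n(W)>9F(W)$ has level $0.05$. Its power is at least $0.95$ whenever $\|\theta\|>10F(W)^{1/2}$.
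\item[(b)] $cQ\le\rho_{\rm RI}\le10Q$.
\item[(c)] $cQ/C_2(\R^d,\|\cdot\|)\le\rho^*\le10Q$.
\end{enumerate}
\end{theorem}

\begin{remark}
The constant $C_2$ is bounded by an absolute constant on subspaces of $L_r$, $1\le r\le2$. This covers the $\ell_r$ norm of any injective linear transform of $\theta$. It is also bounded for the Schatten norms of order $1\le r\le2$, including the nuclear norm \citep{TJ}. For all these norms, $\rho^*\asymp Q$ with no condition on the dimension or the covariance matrices. Turning the dual solution of a convex problem into a normal prior is a known device; see \citet{Ermakov} for testing and \citet{JN} for linear estimation. Condition \eqref{eq:cotype} is what makes it work for a general norm.
\end{remark}

We next show that the cotype constant cannot be removed. Let $X$ be $\R^{p_0}$ with a norm $\|\cdot\|_X$. Suppose that each observation has $N$ blocks of length $p_0$, as with repeated measurements, so that $p=Np_0$. Split $\theta$ into its $qN$ blocks and use the Euclidean sum
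\begin{equation}\label{eq:sum}
\|\theta\|^2=\sum_{i=1}^{qN}\|\theta_i\|_X^2 .
\end{equation}

\begin{theorem}\label{th2}
Fix $X$, $G$ and the sample sizes, and use the norm \eqref{eq:sum}. For all sufficiently large $N$,
\[
c\,C_2(X)\le\sup\frac{\rho_{\rm RI}}{\rho^*}\le C\,C_2(X),
\]
where the supremum is over all $\Sigma_1,\ldots,\Sigma_K$ with $\Omega\ne0$.
\end{theorem}

In practice the covariance matrices are unknown. Define the \emph{price} $\Lambda$ as the infimum of all $\lambda$ for which a single test, not depending on the $\Sigma_\alpha$, has level $0.05$ and radius at most $\lambda\rho^*$ for every choice of $\Sigma_1,\ldots,\Sigma_K$. The test may be of any form, and clearly $\Lambda\ge1$. Our upper bounds on $\Lambda$ come from tests that remain valid under the following assumption.
\begin{enumerate}
\item[(A1)] For a known $\kappa\ge3$, we have $\E\{a^T(Y_{\alpha1}-\mu_\alpha)\}^4\le\kappa(a^T\Sigma_\alpha a)^2$ for all $a\in\R^p$ and all $\alpha$.
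\end{enumerate}
Normal populations satisfy (A1) with $\kappa=3$. The factor model of \citet{CQP} satisfies it with $\kappa$ equal to the larger of $3$ and the fourth moment of the factors.

Let $m=\lfloor n_0/4\rfloor$ and form the training vectors
\[
V_l=\sum_\alpha(2n_\alpha)^{-1/2}g_\alpha\otimes(Y_{\alpha,2l-1}-Y_{\alpha,2l}),\qquad l=1,\ldots,m.
\]
They are i.i.d.\ with mean zero and covariance matrix $\Omega$. Let $T_n'(W)$ be the statistic \eqref{eq:T} computed from the observations not used in them. Given two disjoint batches of $k$ training vectors, let $S$ and $S'$ be the averages of $V_lV_l^T$ over the two batches, and put
\[
\widehat F(W)=\{\tr(WSWS')\}^{1/2}.
\]

\begin{lemma}\label{lem2}
Assume (A1) and $k\ge10^4\kappa$. Fix $W\succeq0$ and write $F=F(W)$, $\widehat F=\widehat F(W)$.
\begin{enumerate}
\item[(a)] $\E\widehat F\le F$ and $P(F/2\le\widehat F\le2F)\ge0.999$.
\item[(b)] Let $a_j=(\Omega W\Omega)_{jj}$ and $z_j=\kappa\Omega_{jj}F/k$. Then $(SWS')_{jj}$ has mean $a_j$ and variance at most $2a_jz_j+z_j^2$.
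\item[(c)] The test that rejects when $T_n'(W)>50\widehat F$ has level $0.05$. Its power is at least $0.98$ whenever $\theta^TW\theta>1000F$.
\end{enumerate}
\end{lemma}

The \emph{Banach--Mazur distance} $\Delta(X)$ from $X$ to Euclidean space is the least number for which some symmetric matrix $W_0$ satisfies
\[
\|x\|_X^2\le x^TW_0x\le\Delta(X)^2\|x\|_X^2\qquad\text{for all }x.
\]

\begin{theorem}\label{th3}
Fix $X$, $G$ and sample sizes with $n_0\ge C$, and use the norm \eqref{eq:sum}. For all sufficiently large $N$,
\[
c\,\Delta(X)\le\Lambda\le C\,\Delta(X).
\]
The upper bound holds for every $N$. It is attained by the test in Lemma \ref{lem2}(c) with the fixed weight $W=I_{qN}\otimes W_0$.
\end{theorem}

\begin{remark}
Consider any class of finite-dimensional norms that is closed under Euclidean sums. Theorems \ref{th1} and \ref{th2} show that random integration with known covariance matrices is uniformly rate optimal over the class if and only if the cotype 2 constants are bounded. Theorem \ref{th3} shows that, for $n_0\ge C$, the optimal rate is uniformly attainable with unknown covariance matrices if and only if the norms are uniformly equivalent to Euclidean norms.
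\end{remark}

In Theorem \ref{th3} the dimension is arbitrarily large relative to the sample sizes. We now determine, for the most familiar non-Euclidean norms, how large it may be before a price is paid. We use the following assumption.
\begin{enumerate}
\item[(A2)] There is a compact convex set $\cD\subset[0,\infty)^d$, containing $0$ and a vector $v^\circ$ with positive entries, such that $\|x\|^2=\min_{v\in\cD}\sum_jx_j^2/v_j$. Here $0/0=0$.
\end{enumerate}
Such representations are standard in structured estimation \citep{Bach}. For $1\le r\le2$, the $\ell_r$ norm corresponds to the nonnegative part of the unit ball of $\ell_{r/(2-r)}$. A sum of Euclidean norms over disjoint groups of coordinates also satisfies (A2). For $v\in\cD$ with positive entries, the diagonal matrix $W_v=\diag(1/v_j)$ is dominating. Put
\begin{equation}\label{eq:QD}
Q_\cD^4=\inf_vF(W_v)^2=\inf_v\sum_{j,l}\frac{\Omega_{jl}^2}{v_jv_l},
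\end{equation}
where the infimum is over such $v$.

\begin{lemma}\label{lem3}
Under (A2), $cQ_\cD\le\rho^*\le10Q_\cD$ for all covariance matrices. Thus product weight functions are rate optimal.
\end{lemma}

To learn the product weight, define for $a\in[0,\infty)^d$
\[
\Psi(a)=\min_{v\in\cD}\sum_ja_j/v_j,
\]
and let $v(a)$ be a measurably chosen minimizer. Let $m_k=\lfloor m/2^{k+3}\rfloor$, and let $L$ be the largest $k$ with $m_k\ge10^4\kappa$. The procedure has three steps, and all its batches of training vectors are disjoint.
\begin{enumerate}
\item Divide $\lfloor m/2\rfloor$ training vectors into blocks of size $\lceil16\kappa\rceil$, discarding any remainder. Let $\widehat s_j$ be the median of the block averages of $V_{lj}^2$. Set $v^{L+1}=\{v(\widehat s)+v^\circ\}/4$.
\item For $k=L,\ldots,1$, let $W=W_{v^{k+1}}$. From two new batches of size $m_k$, compute
\begin{equation}\label{eq:update}
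\widehat a_j=|(SWS')_{jj}|+10^4\kappa\,\widehat s_j\widehat F(W)/m_k,\qquad
v^k=v^{k+1}+2^{-k-1}v(\widehat a).
\end{equation}
\item Apply the test in Lemma \ref{lem2}(c) with $W=W_{v^1}$ and two new batches of size $\lfloor m/8\rfloor$.
\end{enumerate}

\begin{theorem}\label{th4}
Assume (A1), (A2) and $n_0\ge C_\kappa\log(2d)$. The above test has level $0.05$, and its power is at least $0.95$ whenever
\[
\|\theta\|>C_\kappa\,\rho^*\,(1+d/n_0^2)^{1/4}.
\]
For the $\ell_r$ norm with $1\le r<2$, the exponent $1/4$ can be replaced by $(2-r)/8$.
\end{theorem}

\begin{theorem}\label{th5}
Use the $\ell_r$ norm with $1\le r<2$. For every integer $J\ge2$, all $G$, all sample sizes and all $p$,
\[
\Lambda\ge c_J\,(p/n_0^2)^{(1-1/J)(2-r)/8}.
\]
\end{theorem}

\begin{remark}
Let $r<2$ and $q$ be fixed, and let $n_0\to\infty$. By Theorems \ref{th4} and \ref{th5}, $\Lambda$ is bounded if and only if $p=O(n_0^2)$. If $p/n_0^2\to\infty$ and $\log p\le cn_0$, then
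\[
\Lambda=(p/n_0^2)^{(2-r)/8+o(1)}.
\]
In particular, a rate-optimal weight can be learned when $p$ is far larger than $n_0$, with no structural assumption on the covariance matrices.
\end{remark}

\begin{remark}
The lower bounds in Theorems \ref{th3} and \ref{th5} hide a mean of large norm behind latent factors whose loadings have small norm and cannot be located from the data. A similar masking effect separates closeness testing from identity testing for discrete distributions \citep{CDVV}. The proofs also use moment matching, as in \citet{LNS}.
\end{remark}

\section{Examples}\label{sec3}

For the Euclidean norm, every dominating matrix satisfies $W\succeq I$. Hence $Q=\{\tr(\Omega^2)\}^{1/4}$, and Theorem \ref{th1} recovers the known rate.

For the $\ell_r$ norm with $1\le r<2$ and diagonal $\Omega$, H\"older's inequality in \eqref{eq:QD} gives
\[
Q_\cD=\Big(\sum_j\Omega_{jj}^{2r/(4-r)}\Big)^{(4-r)/(4r)}.
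\]
At $r=1$, the variances enter with the exponent $2/3$ familiar from \citet{VV}. For a general $\Omega$ with positive diagonal, the Lagrange conditions for \eqref{eq:QD} show that the coordinate variances $\beta_j^2=1/v_j$ of the minimizing product weight satisfy
\[
\beta_j^2\ \propto\ \Big(\sum_l\beta_l^2\Omega_{jl}^2\Big)^{-(2-r)/2}.
\]
A coordinate is therefore downweighted when it is strongly correlated with others, and not only when its variance is large. This equation resembles matrix scaling \citep{Sinkhorn}, and \eqref{eq:update} is a damped stochastic iteration for it.

The effect of dependence can be polynomially large. Take $q=1$, $r=1$, $p$ even and $k=\lfloor p^{3/4}\rfloor$. Let $\Omega$ have unit diagonal, entries $1/2$ between distinct coordinates among the first $k$, and zeros elsewhere. Taking $v_j=1/(2k)$ for $j\le k$ and $v_j=1/(2p)$ otherwise gives $Q_\cD\le Cp^{3/4}$.

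Now consider $W=B+aa^T$, where $a$ has equal entries and the diagonal entries of $B$ lie in $[2,8]$. This includes equal weights and the choice in the simulations of \citet{CQP}. Here $F(W)\ge k$. A vector $\theta$ with entries of equal size and balanced signs has $\theta^TW\theta\le8\|\theta\|^2/p$. The proof of Theorem \ref{th1}(b) then shows that the radius of any such test is at least $c(pk)^{1/2}$. This exceeds the minimax radius by a factor of at least $cp^{1/8}$.

\section{Concluding remarks}\label{sec4}

The weight in a random integration test should be chosen from the norm of interest and the covariance matrix of the contrasts, through \eqref{eq:Q}. For norms with bounded cotype 2 constant, this choice is rate optimal among all tests. For $\ell_r$ norms with $r\le2$, product weights suffice, and under (A1) they can be learned without loss of rate when $d=O(n_0^2)$.

Our results concern rates. The critical values come from Chebyshev's inequality and are conservative, and the constants have not been tuned for practical use. For a general norm, we do not claim that \eqref{eq:Q} can be solved in polynomial time.

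Three questions remain. Theorem \ref{th2} is proved for Euclidean sums, and we do not know whether cotype 2 is necessary without passing to such sums. The $o(1)$ in the exponent of the $\ell_r$ price has not been identified. Finally, the price of unknown covariance matrices is not determined here for the nuclear norm.

\begin{appendices}
\section{Technical details}

Two elementary facts are used repeatedly.

\emph{Fact 1.} Suppose that a test has level $0.05$, and power at least $0.95$ on a set of parameters. Let $P_0$ be a mixture of null distributions. Let $P_1$ be a mixture whose prior gives that set probability at least $1/4$. Then the total variation distance between $P_0$ and $P_1$ is at least $0.95/4-0.05>1/8$.

\emph{Fact 2.} Let $x_i$ be finitely many nonzero vectors, and let $s^2=\sum_i\|x_i\|^2$. Give each of the points $\pm sx_i/\|x_i\|$ probability $\|x_i\|^2/(2s^2)$. The resulting random vector is symmetric, has constant norm $s$, and has covariance matrix $\sum_ix_ix_i^T$.

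\subsection*{Proof of Lemma \ref{lem1}}

Consider the convex cone generated by $(0,-1)$ and the points $(xx^T,\|x\|^2)$ with $|x|=1$. The generating set is compact and its convex hull avoids the origin, so the cone is closed. Therefore the maximum defining $h$ is attained, and the cone equals $\{(\Xi,t):\Xi\succeq0,\ t\le h(\Xi)\}$.

Thus $h$ is concave, positively homogeneous and upper semicontinuous, and so it is the infimum of its linear majorants. The function $\Xi\mapsto\tr(W\Xi)$ majorizes $h$ exactly when $W$ is dominating. Hence $h(\Xi)=\inf_W\tr(W\Xi)$ over dominating $W$. Moreover,
\begin{equation}\label{eq:Fdual}
F(W)=\|\Gamma^TW\Gamma\|_F=\max_{\Pi\succeq0,\ \|\Pi\|_F\le1}\tr(W\Gamma\Pi\Gamma^T).
\end{equation}
The set of $\Pi$ is compact and convex, so the minimax theorem gives the first equality in \eqref{eq:dual}.

For the second equality, any feasible family $\eta_i$ gives the feasible matrix $\Pi=\sum_i\eta_i\eta_i^T$. Conversely, let $\sum_ix_ix_i^T=\Xi=\Gamma\Pi\Gamma^T$ and put $\eta_i=\Pi\Gamma^T\Xi^+x_i$, where $\Xi^+$ is the Moore--Penrose inverse. Then $\Gamma\eta_i=x_i$ and $\sum_i\eta_i\eta_i^T=\Pi\Gamma^T\Xi^+\Gamma\Pi\preceq\Pi$.

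For the first bound in \eqref{eq:sub}, take $\Gamma=(\Omega_1^{1/2},\Omega_2^{1/2})$ and apply Minkowski's inequality in \eqref{eq:dual}. Each diagonal block of $\sum_i\eta_i\eta_i^T$ has Frobenius norm at most one. The second bound follows from $\sum_i|\eta_i|^2\le M^{1/2}$.

\subsection*{Proof of Theorem \ref{th1}}

Put $\xi_{\alpha i}=g_\alpha\otimes(Y_{\alpha i}-\mu_\alpha)$ and $\Omega_\alpha=g_\alpha g_\alpha^T\otimes\Sigma_\alpha/n_\alpha$. Then
\[
T_n(W)=\theta^TW\theta+2\theta^TW\sum_\alpha\bar\xi_\alpha
+\sum_{\alpha\ne\beta}\bar\xi_\alpha^TW\bar\xi_\beta
+\sum_\alpha\sum_{i\ne j}\frac{\xi_{\alpha i}^TW\xi_{\alpha j}}{n_\alpha(n_\alpha-1)} .
\]
The random terms are centered and uncorrelated, and so
\[
\Var T_n(W)=4\theta^TW\Omega W\theta+2\sum_{\alpha\ne\beta}\tr(W\Omega_\alpha W\Omega_\beta)
+2\sum_\alpha\frac{n_\alpha}{n_\alpha-1}\tr(W\Omega_\alpha W\Omega_\alpha).
\]
Since $W\Omega W\preceq F(W)W$, this proves \eqref{eq:var}. The theorem is immediate when $\Omega=0$, so assume $\Omega\ne0$.

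(a) By Chebyshev's inequality, the size is at most $4/81$. If $x=\theta^TW\theta/F(W)\ge100$, the type II error is at most $(4+4x)/(x-9)^2<0.05$. This also proves the upper bounds in (b) and (c).

(b) Let $\Pi$ attain the maximum in \eqref{eq:dual}. By Fact 2, there is a random vector $y$ with $\|y\|=Q$ and $\E yy^T=\Gamma\Pi\Gamma^T$. Take $\theta=ty$, where $0<t\le1$.

For normal populations, $\widehat\theta=\theta+\Gamma Z$, with $Z$ standard normal and independent of the sample covariance matrices. The law of those matrices does not depend on the means. Conditionally on them, the test rejects when $\widehat\theta^TW\widehat\theta>u$, for fixed $W$ and $u$. Write $F=F(W)$. By \eqref{eq:Fdual}, $\E\theta^TW\theta\le t^2F$, and hence $\E(\theta^TW\Gamma Z)^2\le t^2F^2$. Therefore
\[
\E\big|\widehat\theta^TW\widehat\theta-Z^T\Gamma^TW\Gamma Z\big|\le3tF .
\]
If $F=0$, the conditional rejection probability equals its null value.

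Suppose that $F>0$. The inequality of \citet{CW} states that a nonzero polynomial $f$ of degree at most two satisfies $P[|f(Z)|\le\varepsilon\{\E f(Z)^2\}^{1/2}]\le C\varepsilon^{1/2}$. Since $Z^T\Gamma^TW\Gamma Z$ has variance $2F^2$, it lies within $\varepsilon F$ of $u$ with probability at most $C\varepsilon^{1/2}$. After removing the conditioning, the average power is at most $0.05+C\varepsilon^{1/2}+3t/\varepsilon$. This is less than $0.95$ for suitable absolute constants $\varepsilon$ and $t$. Hence the radius is at least $tQ$.

(c) Take $\Gamma$ with column blocks $g_\alpha\otimes(\Sigma_\alpha/n_\alpha)^{1/2}$, and let $\Pi$ attain the maximum in \eqref{eq:dual}. Draw $\eta\sim\cN(0,\Pi)$, with blocks $\eta_\alpha$, and put $\mu_\alpha=(\Sigma_\alpha/n_\alpha)^{1/2}\eta_\alpha/2$. Then $\theta=\gamma/2$, where $\gamma=\Gamma\eta$.

The data can be generated from $Z+\eta/2$ and independent residuals. The Kullback--Leibler divergence of $\cN(0,I+\Pi/4)$ from $\cN(0,I)$ is at most $\|\Pi/4\|_F^2/4\le1/64$. By Pinsker's inequality, the mixture is within total variation distance $1/8$ of the null distribution with all means zero.

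Write $C_2$ for the cotype constant. By \eqref{eq:dual} and \eqref{eq:cotype}, $\E\|\gamma\|^2\ge Q^2/C_2^2$. Let $\sigma$ be the largest standard deviation of $f(\gamma)$ over linear functionals $f$ of dual norm one. Then $\sigma\le(\pi/2)^{1/2}\E\|\gamma\|$, and the Gaussian Poincar\'e inequality gives $\Var\|\gamma\|\le\sigma^2$. Thus
\[
\E\|\gamma\|^2\le(1+\pi/2)(\E\|\gamma\|)^2 .
\]
By the Paley--Zygmund inequality, $\|\gamma\|\ge0.1\E\|\gamma\|\ge Q/(17C_2)$ with probability at least $0.81/(1+\pi/2)>1/4$. Fact 1 gives $\rho^*\ge Q/(34C_2)$.

\subsection*{Proof of Theorem \ref{th2}}

Summing \eqref{eq:cotype} over blocks shows that \eqref{eq:sum} has cotype 2 constant $C_2=C_2(X)$. The upper bound now follows from Theorem \ref{th1}.

For the lower bound, Fact 2 gives a symmetric, finitely supported random vector $\xi$ in $X$ with $\|\xi\|_X=1$, such that the centered normal vector $\gamma$ with the same covariance matrix has $\E\|\gamma\|_X^2\le2/C_2^2$. Let $\xi_1,\xi_2,\ldots$ be independent copies of $\xi$. For a finite sequence $a$, put
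\[
\phi(a)^2=\E\Big\|\sum_ia_i\xi_i\Big\|_X^2 .
\]
If $|a|=1$ and $\max_i|a_i|\to0$, then $\sum_ia_i\xi_i$ converges in law to $\gamma$ by Lindeberg's theorem. Its fourth moments are bounded, so $\phi(a)^2\to\E\|\gamma\|_X^2$. Hence there is $\varepsilon_0>0$ such that $\phi(a)\le2|a|/C_2$ whenever $\max_i|a_i|\le\varepsilon_0|a|$. Also $\phi(a)\le C_X|a|$ for all $a$, because norms on $\R^{p_0}$ are equivalent. Consequently,
\begin{equation}\label{eq:phi}
\phi(a)\le2|a|/C_2+C_X\max_i|a_i|,
\end{equation}
with a constant that does not depend on the length of $a$.

Fix $M$, and realize $\xi_1,\ldots,\xi_M$ on a finite probability space. Let $N$ be at least the number of its atoms. Define a linear map $A:\R^M\to\R^p$ as follows. The block of $Aa$ indexed by an atom $o$ is $P(o)^{1/2}\sum_ia_i\xi_i(o)$, and the other blocks are zero. Take $\Sigma_1=n_1AA^T/|g_1|^2$ and $\Sigma_\alpha=0$ for $\alpha>1$.

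Then $\Omega=\Gamma\Gamma^T$, where $\Gamma=(g_1/|g_1|)\otimes A$ is injective and $\|\Gamma a\|=\phi(a)$. The standard basis vectors satisfy $\phi(e_i)=1$. Taking $\eta_i=M^{-1/4}e_i$ in \eqref{eq:dual} gives $Q\ge M^{1/4}$, and so $\rho_{\rm RI}\ge cM^{1/4}$.

Now consider the following test. Reject if $\widehat\theta$ is outside the range of $\Gamma$, which happens exactly when $\theta$ is outside it. Otherwise $\theta=\Gamma a$, and we can recover $a+Z\sim\cN(a,I_M)$. Reject if $|a+Z|^2$ or $\max_i|a_i+Z_i|$ exceeds its upper $0.025$ null quantile. This test has power at least $0.95$ if $|a|\ge CM^{1/4}$ or $\max_i|a_i|\ge C\{\log(2M)\}^{1/2}$. By \eqref{eq:phi},
\[
\rho^*\le CM^{1/4}/C_2+C_X\{\log(2M)\}^{1/2}.
\]
Choosing $M$ large in terms of $X$ completes the proof.

\subsection*{Proof of Lemma \ref{lem2}}

Let $V,V'$ be independent training vectors. Since $\kappa\ge3$, the bound in (A1) passes to sums of independent centered vectors, and therefore to $V$. Decomposing $A,B\succeq0$ into rank-one matrices and using the Cauchy--Schwarz inequality gives
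\begin{equation}\label{eq:four}
\E\{(V^TAV)(V^TBV)\}\le\kappa\tr(A\Omega)\tr(B\Omega).
\end{equation}
For a symmetric kernel $f$, put $f_1(V)=\E\{f(V,V')\mid V\}$. The average of $f$ over the $k^2$ pairs from the two batches has variance at most $2\E f_1^2/k+\E f^2/k^2$.

(a) For $\widehat F^2$, the kernel is $(V^TWV')^2$, with mean $F^2$. By \eqref{eq:four}, $\E f_1^2\le\kappa F^4$ and $\E f^2\le\kappa^2F^4$. Hence $\Var\widehat F^2\le3\kappa F^4/k$. Jensen's and Chebyshev's inequalities give the two claims.

(b) The kernel is $(e_j^TV)(e_j^TV')V^TWV'$, with mean $a_j$. By \eqref{eq:four},
\[
\E f_1^2\le\kappa\Omega_{jj}(\Omega W\Omega W\Omega)_{jj}\le\kappa\Omega_{jj}Fa_j,\qquad
\E f^2\le\kappa^2\Omega_{jj}^2F^2 .
\]

(c) At least half of each sample is used in $T_n'(W)$. By \eqref{eq:var}, its variance is at most $16F^2+8F\theta^TW\theta$. The case $F=0$ is immediate. Otherwise the size is at most $0.001+16/25^2<0.05$. For $x=\theta^TW\theta/F\ge1000$, the type II error is at most $0.001+(16+8x)/(x-100)^2<0.02$.

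\subsection*{Proof of Theorem \ref{th3}}

\emph{Upper bound.} Write $\Delta=\Delta(X)$ and $W=I_{qN}\otimes W_0$. Since $W$ is dominating, Lemma \ref{lem2}(c) gives radius at most $CF(W)^{1/2}$. The norm $(\theta^TW\theta)^{1/2}$ has cotype 2 constant one, and its value of $Q^2$ is $F(W)$. By Theorem \ref{th1}(c), its minimax radius is at least $cF(W)^{1/2}$. This norm is at most $\Delta\|\theta\|$, so that radius is at most $\Delta\rho^*$. Hence $F(W)^{1/2}\le C\Delta\rho^*$.

\emph{Reduction for the lower bound.} This step and the next are also used for Theorem \ref{th5}. Relabel the groups so that $n_1=n_0$, and write $n=n_0$. Let the other populations be identically zero, and put $\Sigma=\Sigma_1$ and $\nu=n^{1/2}\mu_1$. After an orthogonal transformation of the rows, the data matrix of the first group is $e_1\nu^T$ plus a matrix with $n$ independent $\cN(0,\Sigma)$ rows.

For \eqref{eq:sum} and for $\ell_r$, the norm of $g_1\otimes x$ is a fixed multiple of the corresponding norm of $x\in\R^p$. By \eqref{eq:dual}, $\|\theta\|/Q(\Omega)=\|\nu\|/Q(\Sigma)$. By Fact 1 and $\rho^*\le10Q$, we obtain $\Lambda\ge\lambda/10$ from any two priors on $(\nu,\Sigma)$ with the following properties:
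\begin{enumerate}
\item[(i)] $\nu=0$ under the first prior;
\item[(ii)] $\|\nu\|\ge\lambda Q(\Sigma)>0$ with probability at least $1/4$ under the second;
\item[(iii)] the two mixtures are within total variation distance $1/8$.
\end{enumerate}

\emph{A coupling.} Let $U$ be an $n\times2n$ standard normal matrix. Project its first row on the span of the other rows. This shows that $(UU^T)_{11}$ is a function of the other entries of $UU^T$, plus a $\chi^2_{n+1}$ variable independent of them. The $\chi^2_{n+1}$ density is unimodal and bounded by $Cn^{-1/2}$. A shift by $t>0$ therefore changes this law by at most $Ctn^{-1/2}$ in total variation. Hence, for an absolute constant $c_0\in(0,1]$, two such matrices $U,U'$ can be coupled so that
\begin{equation}\label{eq:couple}
UU^T=U'U'^T+c_0n^{1/2}e_1e_1^T
\end{equation}
with probability at least $0.98$.

\emph{The priors.} We use the characterization of \citet{LP}; see also \citet[Chapter 2]{Pisier}. It states that $\Delta$ is the least constant such that $\sum_i\|y_i\|_X^2\le\Delta^2\sum_i\|x_i\|_X^2$ for all finite families with $\sum_iy_iy_i^T\preceq\sum_ix_ix_i^T$. Adding vectors to the family $y_i$ makes the two matrices equal. By Fact 2, there are symmetric, finitely supported random vectors $x,y$ with a common covariance matrix $\Xi$, such that $\|x\|_X=1$ and $\|y\|_X\ge\Delta/2$.

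For $i\le N$, take copies $x_i,y_i$ of $x,y$ and uniform sign vectors $\epsilon_i\in\{-1,1\}^{2n}$, all independent. Let $B$ be the $p\times2n$ matrix whose $i$th row block is $x_i\epsilon_i^T$. Put $s=p_0^{1/4}\max_{|z|=1}\|z\|_X$. Under both priors, let
\[
\Sigma=I_p+s^2N^{-1/2}BB^T .
\]
Under the first, let $\nu=0$. Under the second, let $\nu$ have blocks $sc_0^{1/2}n^{1/4}N^{-1/4}y_i$.

We have $\|Ba\|^2=\sum_i(\epsilon_i^Ta)^2$. With probability tending to one as $N\to\infty$, this is at most $2N|a|^2$ for all $a$. On that event, \eqref{eq:sub} gives
\[
Q(\Sigma)\le sN^{1/4}+sN^{-1/4}(2n)^{1/4}(2N)^{1/2}\le3s(nN)^{1/4}.
\]
Since $\|\nu\|\ge sc_0^{1/2}(nN)^{1/4}\Delta/2$, property (ii) holds with $\lambda=c\Delta$.

\emph{The distance.} Write the noise matrix as $sN^{-1/4}UB^T$ plus a standard normal matrix. Use $U$ under the first prior and $U'$ under the second. Conditionally on $(U,U')$, the $N$ column blocks of the data are i.i.d. Each is a standard normal $n\times p_0$ matrix plus $N^{-1/4}D_0$ or $N^{-1/4}D_1$, respectively, where
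\[
D_0=sU\epsilon x^T,\qquad D_1=sU'\epsilon x^T+sc_0^{1/2}n^{1/4}e_1y^T .
\]
Both are bounded and symmetric in law. On the event \eqref{eq:couple}, both have covariance $s^2UU^T\otimes\Xi$. Their moments therefore agree through order three.

Let $f_0,f_1$ be the densities of a block relative to the standard normal law. The Hermite expansion gives
\[
\|f_0-f_1\|_{L^2}^2=\sum_{j\ge4}\frac{N^{-j/2}}{j!}\big|\E D_0^{\otimes j}-\E D_1^{\otimes j}\big|^2=O(N^{-2})
\]
for each fixed $(U,U')$ in that event. Jensen's inequality gives $f_0\ge\exp(-N^{-1/2}\E\|D_0\|_F^2/2)$. The $\chi^2$ divergence for one block is thus $O(N^{-2})$, and the total variation distance for $N$ blocks tends to zero. By bounded convergence, the distance between the mixtures is at most $0.02+o(1)$. This proves (iii).

\subsection*{Proof of Lemma \ref{lem3}}

The upper bound follows from $Q\le Q_\cD$. For the lower bound, note that $\sum_j(\Gamma\Pi\Gamma^T)_{jj}/v_j$ is convex in $v$ and linear in $\Pi$. By \eqref{eq:Fdual} and the minimax theorem,
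\[
Q_\cD^2=\Psi(\Xi_{11},\ldots,\Xi_{dd}),\qquad\Xi=\Gamma\Pi\Gamma^T,
\]
for some $\Pi\succeq0$ with $\|\Pi\|_F\le1$. Restricting to positive $v$ does not change the infimum, since $v$ may be mixed with $v^\circ$.

Let $\gamma\sim\cN(0,\Xi)$. The norm depends only on the absolute values of the coordinates, so Jensen's inequality gives
\[
\E\|\gamma\|\ge\big\|(\E|\gamma_j|)_{j\le d}\big\|=(2/\pi)^{1/2}Q_\cD .
\]
The proof of Theorem \ref{th1}(c), with this $\Pi$, now gives $\rho^*\ge cQ_\cD$.

\subsection*{Proof of Theorem \ref{th4}}

The procedure uses at most $m/2+2\sum_km_k+m/4\le m$ training vectors. Each $v^k$ has positive entries and belongs to $\cD$, because the coefficients in its definition sum to at most one. Hence $W_{v^1}$ is dominating. It is independent of the data used in Step 3, so Lemma \ref{lem2}(c) gives the level. It remains to bound $F_k=F(W_{v^k})$ at $k=1$.

\emph{Deterministic bounds.} The function $\Psi$ is increasing, concave and positively homogeneous. Averaging two minimizers gives $\Psi(a+b)\le2\Psi(a)+2\Psi(b)$. Let $\vartheta=0$ for a general norm satisfying (A2), and let $\vartheta=r/2$ for $\ell_r$. We claim that
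\begin{equation}\label{eq:P}
\sum_j\frac{a_j}{v_j}\le\Psi(a)^\vartheta\Psi(b)^{1-\vartheta}
\quad\text{if }0\le a\le b\text{ and }v\text{ attains }\Psi(b).
\end{equation}
For $\vartheta=0$ this is immediate. For $\ell_r$ and $b\ne0$, we have $\Psi(b)=(\sum_jb_j^{r/2})^{2/r}$ and $v_j=\{b_j/\Psi(b)\}^{1-r/2}$. Then \eqref{eq:P} follows from $a_jb_j^{r/2-1}\le a_j^{r/2}$.

Let $s_j=\Omega_{jj}$ and $\tau=\Psi(s)$. For positive $v\in\cD$, we have $\tau\le\tr(W_v\Omega)\le d^{1/2}F(W_v)$. Hence $\tau\le d^{1/2}Q_\cD^2$. Define
\begin{equation}\label{eq:target}
t=Q_\cD^{2\vartheta}(Q_\cD^2+\tau/m)^{1-\vartheta}\le Q_\cD^2(1+d^{1/2}/m)^{1-\vartheta}.
\end{equation}
For $W=\diag(w_j)\succeq0$, write $F=F(W)$ and $a_j=(\Omega W\Omega)_{jj}=\sum_lw_l\Omega_{jl}^2$. Then
\begin{equation}\label{eq:a}
F^2=\sum_jw_ja_j,\qquad a_j\le s_jF,\qquad\Psi(a)\le Q_\cD^2F .
\end{equation}
The second relation follows from $\Omega^{1/2}W\Omega^{1/2}\preceq FI$. The third follows from $\sum_ja_j/v_j=\tr(W_v\Omega W\Omega)\le F(W_v)F$.

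\emph{The initial weight.} By Chebyshev's inequality, a block average in Step 1 differs from $s_j$ by more than $s_j/2$ with probability at most $1/4$. Since $n_0\ge C_\kappa\log(2d)$, Hoeffding's inequality and a union bound give
\begin{equation}\label{eq:good}
s_j/2\le\widehat s_j\le2s_j\quad\text{for all }j
\end{equation}
with probability at least $0.99$. From now on, condition on an outcome of Step 1 satisfying \eqref{eq:good}.

Take $W=W_{v^{L+1}}$. Then $w_j\le4/v_j(\widehat s)$ and $a\le2F\widehat s$. By \eqref{eq:P} and \eqref{eq:a},
\[
F^2\le4(Q_\cD^2F)^\vartheta(4F\tau)^{1-\vartheta}.
\]
The definition of $L$ gives $m\le C_\kappa2^L$. Therefore
\begin{equation}\label{eq:init}
F_{L+1}\le16\,mt\le C_\kappa2^Lt .
\end{equation}

\emph{One update.} Condition also on the rounds preceding round $k$. Take $W=W_{v^{k+1}}$, $F=F_{k+1}$ and $z_j=\kappa s_jF/m_k$.

Suppose first that $a_j\le5000z_j$. On the event $\widehat F\ge F/2$, the second term of $\widehat a_j$ is at least $2500z_j\ge a_j/2$. Suppose next that $a_j>5000z_j$. By Lemma \ref{lem2}(b), the probability that $(SWS')_{jj}<a_j/2$ is at most $4(2z_j/a_j+z_j^2/a_j^2)<0.002$. In both cases,
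\[
P(\widehat a_j<a_j/2)\le1/64 .
\]
Lemma \ref{lem2} also gives $\E|(SWS')_{jj}|\le a_j+z_j$, and hence $\E\widehat a_j\le a_j+Cz_j$. By concavity, \eqref{eq:a} and $m_k\ge m/2^{k+4}$,
\[
\E\Psi(\widehat a)\le\Psi(\E\widehat a)\le C_\kappa2^kF(Q_\cD^2+\tau/m).
\]

The new weights $w_j'=1/v_j^k$ satisfy $w_j'\le w_j$ and $w_j'\le2^{k+1}/v_j(\widehat a)$. Apply \eqref{eq:P} to the vector with entries $a_j1\{\widehat a_j\ge a_j/2\}$ and to $b=2\widehat a$. This gives
\[
F_k^2=\sum_{j,l}w_j'w_l'\Omega_{jl}^2\le\sum_jw_j'a_j
\le\sum_jw_ja_j1\{\widehat a_j<a_j/2\}+2^{k+1}\Psi(a)^\vartheta\Psi(2\widehat a)^{1-\vartheta}.
\]
Taking the conditional expectation and using Jensen's inequality, we obtain
\[
\E F_k^2\le F_{k+1}^2/64+C_\kappa4^kF_{k+1}t\le F_{k+1}^2/32+C_\kappa16^kt^2 .
\]

\emph{Conclusion.} Iterating this bound and using \eqref{eq:init}, we have, conditionally on Step 1,
\[
\E F_1^2\le C_\kappa t^2\Big(32^{-L}4^L+\sum_{k\ge1}32^{1-k}16^k\Big)\le C_\kappa t^2 .
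\]
By Markov's inequality and \eqref{eq:good}, $F_1\le C_\kappa t$ with unconditional probability at least $0.98$. Lemma \ref{lem2}(c) then gives power at least $0.96$ whenever $\|\theta\|^2>1000C_\kappa t$. The theorem follows from \eqref{eq:target} and Lemma \ref{lem3}.

\subsection*{Proof of Theorem \ref{th5}}

We use the reduction and the coupling in the proof of Theorem \ref{th3}. Put $R=p^{1/2}/n$. Since $\Lambda\ge1$, we may assume that $R$ is large in terms of $J$. Set
\[
\zeta=R^{-1/J},\qquad a=\zeta n^{-1/2},\qquad b=\frac{c_0\zeta}{2n},\qquad\varepsilon=(bp^{1/2})^{-r/2}.
\]
Then $bp^{1/2}=c_0R^{1-1/J}/2$, and $\zeta,a,b,\varepsilon$ all tend to zero as $R\to\infty$.

\emph{The priors.} Assign independent classes $i_j\in\{0,\ldots,J\}$ to the $p$ coordinates. Each nonzero class has probability $A_J\varepsilon$, where $A_J$ is a constant chosen below. Class $0$ has probability $\pi_0=1-JA_J\varepsilon$, which is at least $1/2$ for large $R$. Given the classes, let $B$ be a $p\times2n$ matrix with independent rows $B_j\sim\cN(0,i_jaI_{2n}/(2n))$. Under both priors, let
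\[
\Sigma=\diag(1-i_ja)+BB^T .
\]
Under the first prior, let $\nu=0$.

To define the second, let $\delta_x$ be the point mass at $x$, and consider the signed measure
\[
\sigma=\frac{\pi_0}{\varepsilon}\Big(\frac{\delta_{\sqrt\varepsilon}+\delta_{-\sqrt\varepsilon}}2-\delta_0\Big).
\]
Its total mass and odd moments are zero, and its other moments lie in $[0,1]$. Let $\varrho$ be the polynomial of degree at most $2J+1$ on $[-1,1]$ whose moments of orders $0,\ldots,2J+1$ equal those of $\sigma$. Extend it by zero outside $[-1,1]$. Its coefficients are a fixed linear function of these moments. Hence $\sup|\varrho|\le C_J$, with a constant not depending on $A_J$.

Let $\varphi_i$ be the $\cN(0,i)$ density. Choose $A_J$ so large that
\[
f_i=\varphi_i+A_J^{-1}(-1)^i\binom Ji\varrho,\qquad i=1,\ldots,J,
\]
are probability densities. Under the second prior, given the classes, draw the $\nu_j$ independently of each other and of $B$. In class $0$, let $\nu_j=\pm(\varepsilon b)^{1/2}$ with equal probabilities. In class $i\ge1$, let $\nu_j/b^{1/2}$ have density $f_i$.

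\emph{Property (ii).} Let $k$ be the number of coordinates in nonzero classes, so that $\E k\le C_J\varepsilon p$. Since $\varepsilon p\ge p^{1/2}/b\ge n$,
\[
\E\|BB^T\|_F^2\le C_J\{(\varepsilon p)^2a^2/n+\varepsilon pa^2\}\le C_J(\varepsilon pb)^2 .
\]
A vector $x$ in the range of $B$ has at most $k$ nonzero entries, and so $\|x\|^2\le k^{2/r-1}|x|^2$. By \eqref{eq:dual}, $Q(BB^T)^2\le k^{2/r-1}\|BB^T\|_F$. Markov's inequality shows that, with probability at least $1/2$, we have $k\le p/2$ and
\[
Q(BB^T)^2\le C_J(\varepsilon p)^{2/r}b=C_Jp^{2/r-1/2}.
\]
By \eqref{eq:sub}, the diagonal part of $\Sigma$ has $Q^2\le p^{2/r-1/2}$. Hence $Q(\Sigma)^2\le C_Jp^{2/r-1/2}$ on this event. The class $0$ coordinates give $\|\nu\|^2\ge(p/2)^{2/r}\varepsilon b$. Thus (ii) holds with
\begin{equation}\label{eq:lambda}
\lambda^2=c_J\,\varepsilon bp^{1/2}=c_J(bp^{1/2})^{1-r/2}\ge c_JR^{(1-1/J)(1-r/2)} .
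\end{equation}

\emph{Property (iii).} Write the noise matrix as $UB^T$ plus independent noise with column variances $1-i_ja$. Use $U$ under the first prior and $U'$ under the second. Put $H=a\{U'U'^T/(2n)-I_n\}$. Since $\E\|H\|_F^2=a^2(n+1)/2\le\zeta^2$, with probability at least $0.97$ both \eqref{eq:couple} and $\|H\|_F\le10\zeta$ hold. Fix such a pair $(U,U')$.

Conditionally on this pair, the $p$ columns of the data are i.i.d. After integrating out $B_j$, a column of class $i$ has law
\[
\cN(0,\ I+iH+ib\,e_1e_1^T)\qquad\text{or}\qquad\cN(\nu_je_1,\ I+iH)
\]
under the first or the second prior, respectively. The first law is the mixture of $\cN(b^{1/2}xe_1,I+iH)$ over $x$ with density $\varphi_i$.

Let $\psi(z,x)$ be the density of $\cN(xe_1,I+zH)$ relative to $\cN(0,I_n)$. The difference between the two column densities is therefore $\varepsilon(D_1+D_2)$, where
\begin{align*}
D_1&=\sum_{i=0}^J(-1)^i\binom Ji\int\psi(i,b^{1/2}x)\varrho(x)\,dx,\\
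D_2&=\int\psi(0,b^{1/2}x)\{\sigma(dx)-\varrho(x)\,dx\}.
\end{align*}

To bound these terms uniformly in $n$, we use the transform of \citet{Bargmann}. It sends $f$ to the function $u\mapsto\E\{f(Z)\exp(u^TZ-u^Tu/2)\}$ on $\mathbb C^n$. It is an isometry from $L^2$ of $\cN(0,I_n)$ into $L^2$ of the standard complex normal law. The image of $\psi(z,x)$ is $\exp(xu_1+zu^THu/2)$, which is also defined for complex $z$ and $x$. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $H$. By the Cauchy--Schwarz inequality, the squared norm of this image is at most
\[
e^{2|x|^2}\prod_l(1-4|z|^2\lambda_l^2)^{-1/4}\le C
\qquad\text{for }|x|\le1,\ |z|\le1/(40\zeta).
\]
It is thus a bounded analytic $L^2$-valued function of $(z,x)$ in the interior of this region. For large $R$, we have $J\le1/(80\zeta)$ and $b\le1/4$. Cauchy's estimates give
\[
\|\partial_z^J\partial_x^2\psi(z,x)\|_{L^2}\le C_J\zeta^J,\qquad
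\|\partial_x^{2J+2}\psi(0,x)\|_{L^2}\le C_J,
\qquad0\le z\le J,\ |x|\le1/2 .
\]

The sum in $D_1$ is a $J$th difference in $z$, and $\varrho$ annihilates affine functions of $x$. Hence $\|D_1\|_{L^2}\le C_Jb\zeta^J$. The signed measure in $D_2$ annihilates polynomials of degree at most $2J+1$, and its absolute moment of order $2J+2$ is at most $C_J$. Hence $\|D_2\|_{L^2}\le C_Jb^{J+1}\le C_Jb\zeta^J$.

The column density under the first prior is at least $\pi_0\ge1/2$. Consequently, the $\chi^2$ divergence for one column satisfies
\[
p\chi^2\le C_J\varepsilon^2pb^2\zeta^{2J}\le C_J\varepsilon^2\zeta^2 ,
\]
because $pb^2\le\zeta^2R^2$ and $\zeta^{2J}=R^{-2}$. The right side tends to zero as $R\to\infty$. The conditional total variation distance for all $p$ columns therefore tends to zero, uniformly over the pairs $(U,U')$ under consideration. The distance between the mixtures is at most $0.03+o(1)$, which proves (iii). The theorem follows from \eqref{eq:lambda}.

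\end{appendices}

\end{document}
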